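# THE COMMUNICATION COST OF SPARSE RECOVERY IN NOISY GOSSIP NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The nodes of a gossip network hold private Gaussian measurements of a $k$-sparse vector in $\mathbb R^N$ and exchange power-limited $N$-vectors over noisy links. We determine the exponent of the number of exchanges needed to recover every such vector stably, over all protocols with unlimited local computation. Let $k=N^{\kappa+o(1)}$, and let $M\sim2\theta k\log(N/k)$ measurements be spread over $N^{o(1)}$ nodes, each with a vanishing share. The threshold of the Lasso is $\theta=1$. The exponent is
$$\max\{0,\ \kappa-(1-\kappa)e^{1-1/\theta}\}$$
for $\theta<1$, and zero for $\theta>1$. The lower bound needs measurement noise of fixed positive variance, however small. The upper bound holds for all sufficiently small variances, including zero. Consequently, the Lasso threshold is also the threshold for recovery with exponent zero precisely when $\kappa\ge1/2$.

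***Index Terms*—** gossip, noisy links, distributed Lasso, compressed sensing, communication complexity

## 1. INTRODUCTION

Gossip algorithms replace a fusion center by repeated exchanges between neighbors [1, 2]. Soh, Quek and Tay [3] studied gossip subgradient optimization under link noise of summable variance. Their application was the distributed Lasso [4], in which each node has its own sensing matrix and the nodes jointly recover a sparse vector. In their experiment, link noise slowed the recovery. This raises the question of how many noisy exchanges sparse recovery requires when any algorithm may be used.

The answer depends on the total number $M$ of measurements. Recovery by $\ell_1$ methods needs $M\approx2k\log(N/k)$ [5], while a fusion center using exhaustive search needs far fewer when the measurement noise is small [6]. Between these two sample sizes the nodes can always collect their matrices at one place, at a cost of about $k$ exchanges. It is not clear whether they must.

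Existing results do not settle this. The lower bound of [7] for interactive sparse regression is at most of order $M$ bits in our setting, which is less than one exchange. Communication and memory bounds for related statistical problems appear in [8, 9, 10], and distributed algorithms in [11, 12]. Sharp limits are known for first-order methods [13], and there are geometric barriers to local search [14], but neither constrains nodes that may compute arbitrarily. To our knowledge, the tradeoff between measurements and communication below the Lasso threshold has not been determined. Under the assumptions of Section 2, we contribute the following.

(a) We give a protocol that recovers every $k$-sparse vector from $2\theta k\log(N/k)$ measurements, $\theta<1$, with about $1+k(N/k)^{-\exp(1-1/\theta)}$ exchanges. This is polynomially cheaper than collecting the matrices.

(b) We prove that no protocol tolerating a fixed amount of measurement noise has a smaller exponent. Coding, memory, computation and interaction are unrestricted.

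Section 2 describes the model. Section 3 states the results and Section 4 evaluates them. Sections 5 and 6 contain the proofs, and Section 7 concludes.

## 2. SYSTEM MODEL AND NOTATION

The unknown $x\in\mathbb R^N$ has at most $k$ nonzero entries and $\|x\|\le1$. Node $j\in\{1,\dots,n\}$ holds a private matrix $A_j\in\mathbb R^{M_j\times N}$ and the vector
$$y_j=A_jx+\sqrt\Delta\,z_j .$$
All entries of the $A_j$ and $z_j$ are independent standard Gaussians. Stacking gives $y=Ax+\sqrt\Delta z$, with $M=\sum_jM_j$ rows.

As in [3], each node wakes at Poisson rate one and calls a uniformly chosen neighbor. In the $t$-th *exchange*, each of the two nodes sends a vector $v\in\mathbb R^N$ with $\|v\|^2\le N$. The other receives $v$ plus independent $\mathcal N(0,\sigma_t^2I)$ noise. Transmitted vectors and final estimates may be arbitrary functions of a node's data, its history and shared randomness. Nodes know the graph and the identities of their partners.

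Logarithms are natural. We put $\ell=N/k$ and $L=\log\ell$. The $i$-th column of $A$ is $A^{(i)}$, the columns in a set $T$ form $A_T$, and $x_T$ is $x$ with its entries outside $T$ set to zero. Entropy, mutual information and relative entropy are $H$, $I$ and $\mathrm{KL}$. "With high probability" means with probability tending to one as $N\to\infty$.

### 2.1. Assumptions

**Assumption 1** *For fixed $\kappa\in(0,1)$ and $\theta>0$, we have $k=N^{\kappa+o(1)}$ and $M=(2\theta+o(1))kL$.*

**Assumption 2** *The graph is connected, $n=N^{o(1)}$, and $\max_jM_j=o(M)$.*

**Assumption 3** *The variances are deterministic, and $N^{-C}\le\sigma_t^2\le C$ throughout the protocol for a constant $C$.*

The last assumption covers persistent link noise and also summable sequences such as $\sigma_t^2=t^{-2}$.

## 3. RECOVERY RESULTS

For $\theta<1$, define
$$b_*=e^{1-1/\theta},\qquad E=\max\{0,\ \kappa-(1-\kappa)b_*\}.$$
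For $\theta>1$, define $E=0$. Both theorems are under Assumptions 1–3.

**Theorem 1** *Let $\theta\ne1$ and $\varepsilon,\eta>0$. There are $\Delta_0>0$ and a protocol with at most $N^{E+\eta}$ exchanges such that, for $0\le\Delta\le\Delta_0$, all nodes obtain an estimate with $\|\hat x-x\|^2\le\varepsilon$ with high probability, uniformly in $x$.*

**Theorem 2** *Let $\theta<1$ and $0<\eta<E$, and fix any $\Delta>0$. For every sequence of protocols with at most $N^{E-\eta}$ exchanges and a designated output node, there are $k$-sparse unit vectors $x$ for which*
$$\mathbb P\big(\|\hat x-x\|^2\le b_*/8\big)\to0 .$$

Thus the exponent is positive below, and zero above, the threshold
$$\theta_c=\begin{cases}\Big(1+\log\dfrac{1-\kappa}{\kappa}\Big)^{-1},&\kappa<1/2,\\[2mm] 1,&\kappa\ge1/2.\end{cases}$$
For $\kappa>1/2$ the exponent jumps from $2\kappa-1$ to zero at the Lasso threshold.

The constant $b_*$ arises as follows. One gradient computation shortlists about $N\ell^{-b}$ columns, and collecting these costs about $k\ell^{-b}$ exchanges. If the shortlist misses a fraction $q$ of the support, it misses at most a fraction $qb/\theta$ of the energy. Exhaustive search on the shortlist then makes progress if $1-q<\theta\log(\theta/(qb))$. This holds for every $q$ exactly when $b<b_*$.

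## 4. NUMERICAL EXAMPLE

The table evaluates $E$. Collecting all the matrices has exponent $\kappa$.

| | $\theta=1/4$ | $\theta=1/2$ | $\theta=3/4$ | $\theta\uparrow1$ | $\theta>1$ |
|---|---|---|---|---|---|
| $\kappa=1/4$ | 0.213 | 0 | 0 | 0 | 0 |
| $\kappa=1/2$ | 0.475 | 0.316 | 0.142 | 0 | 0 |
| $\kappa=3/4$ | 0.738 | 0.658 | 0.571 | 0.5 | 0 |

For $k=N^{1/4}$, the exponent is already zero with 48% of the measurements required by the Lasso. For $k=N^{3/4}$, saving even 1% of those measurements costs more than $\sqrt N$ exchanges.

## 5. PROOF OF THEOREM 1

The singular values of an $m\times d$ standard Gaussian matrix, $m\ge d$, lie in $\sqrt m\pm(\sqrt d+t)$ with probability at least $1-2e^{-t^2/2}$ [15]. Fix $S\supseteq\operatorname{supp}x$ with $|S|=k$, and let $f(T)=|T\setminus S|/k$.

**Lemma 1** *The following hold with high probability.*

*(a) Given $f_N\to0$, all matrices $U=[A_{S\cup T},z]$ with $f(T)\le f_N$ satisfy $\|U^\top U/M-I\|=o(1)$.*

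*(b) Every unit vector $v\in\mathbb R^M$ satisfies $\sum_i\min\{\ell,\exp((v\cdot A^{(i)})^2/2)\}\le NL^3$.*

*(c) Uniformly over $|T|\le k$, we have $\operatorname{dist}^2(y,\operatorname{span}A_T)\ge e^{-f(T)/\theta-o(1)}\|y-Ax_T\|^2$.*

*For $T=\emptyset$, all moments of the norm in (a) tend to zero. The same is true for any fixed block of $m\gg k$ rows, with $m$ in place of $M$.*

*Proof.* Part (a) and the last claims follow from the singular value bound, since there are $e^{o(M)}$ sets $S\cup T$.

For fixed $v$, the terms in (b) are independent, lie in $[0,\ell]$ and have mean $O(\sqrt L)$. By Chernoff's bound, their sum exceeds $NL^3/2$ with probability at most $e^{-kL^3/3}$. An $N^{-2}$-net of the sphere has $e^{O(kL^2)}$ points. On the event $\max_i\|A^{(i)}\|^2\le N$, passing to the net changes each term by a factor $1+o(1)$.

For (c), $y-Ax_T$ is isotropic and independent of $A_T$. Enlarge the span to dimension $k$. The squared distance divided by $\|y-Ax_T\|^2$ then has the law $\mathrm{Beta}((M-k)/2,k/2)$. It is at most $t$ with probability at most $t^{(M-k)/2}e^{O(k\log L)}$. A union bound over the at most $\ell^{fk}e^{O(k)}$ sets with $f(T)=f$ proves the claim. ∎

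Both protocols below use screening of the residual, as in [16, 17]. Start from $\hat x=0$. In each iteration let $r=y-A\hat x$ and $\rho=\|r\|^2/M$. Stop if $\rho\le\varepsilon/2$. Otherwise compute
$$\mathcal I=\{i:\ |r\cdot A^{(i)}|\ge\sqrt{2bL}\,\|r\|\}.$$
We will keep $\hat x$ supported on a set $T$ with $f(T)=o(1)$. For $e=x-\hat x$ and any such $T$, Lemma 1(a) gives
$$\rho=(1+o(1))(\|e\|^2+\Delta),\qquad \|(A^\top r/M)_{S\cup T}-e\|=o(\sqrt\rho).\tag{1}$$
It therefore suffices to show that $\rho$ contracts by a constant factor until the protocol stops.

### 5.1. The case $\theta<1$

Fix $0<b<b_*$. The maximum of $1-q+\theta\log(qb/\theta)$ over $q\in[0,1]$ is $1-\theta+\theta\log b<0$. Hence there are $\delta,c>0$ with
$$(1+\delta)(1-q)+\theta\log(qb/\theta+\delta)\le-c\qquad(0\le q\le1).$$
Put $\Delta_0=\delta\varepsilon/8$. A leader collects $y$ and the columns in $\mathcal C$, the union of all sets $\mathcal I$ so far. Its new estimate minimizes
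$$\Phi(v)=(1+\delta)\frac{|\operatorname{supp}v|}{k}+\theta\log\max\Big\{\frac{\|y-Av\|^2}{M},\,\Delta_0\Big\}$$
over $k$-sparse vectors $v$ supported in $\mathcal C$ with $\|v\|\le1$.

If $v$ has support $T$, Lemma 1(c) gives $\Phi(v)\ge\Phi(x_T)+\delta f(T)-o(1)$. So the minimizer has $f(T)=o(1)$, as required.

Let $|S\setminus\mathcal C|=qk$. On $S\setminus\mathcal C$ the previous error equals $x$ and the screening test failed. By (1),
$$\|x_{S\setminus\mathcal C}\|^2\le(qb/\theta+o(1))\rho .$$
Since $\rho>\varepsilon/2$, it follows that
$$\theta\log\rho_{\rm new}\le\Phi(\hat x_{\rm new})\le\Phi(x_{\mathcal C})\le\theta\log\rho-c .$$
There are thus $O(1)$ iterations. By Lemma 1(b), $|\mathcal C|=O(N\ell^{-b}L^3)$.

### 5.2. The case $\theta>1$

Fix $1<b<\theta$ and update $\hat x\leftarrow\hat x+(A^\top r/M)_{\mathcal I}$. No columns are collected.

Suppose that $\mathcal I$ contains a set $T'$ of $\lceil\gamma k\rceil$ indices outside $S\cup T$, for a fixed $\gamma>0$. The projection of $A_{T'}$ onto the $O(k)$-dimensional span of $[A_{S\cup T},z]$ then has squared operator norm at least $2b\gamma kL$. For fixed $T,T'$ this has probability at most $e^{-(b\gamma-o(1))kL}$, and there are $e^{(\gamma+o(1))kL}$ pairs. Hence $f(T\cup\mathcal I)=o(1)$ with high probability.

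Apply (1) with $T\cup\mathcal I$. The new squared error is $o(\rho)$ on $\mathcal I$ and at most $(b/\theta+o(1))\rho$ outside it. This gives contraction when $\Delta_0$ is small.

### 5.3. Implementation

The nodes sum $A_j^\top r_j$ and $\|r_j\|^2$, collect columns and distribute estimates along a spanning tree. Reals are sent to precision $N^{-10}$, and the resulting errors are absorbed in the $o(1)$ terms above. By Gaussian channel coding, one exchange carries $\Omega(N)$ bits with error probability $e^{-\Omega(N)}$. Each exchange uses a given tree edge with probability at least $n^{-2}$.

With high probability, $N^{o(1)}(1+k\ell^{-b})$ exchanges therefore suffice for $\theta<1$, and $N^{o(1)}$ suffice for $\theta>1$. Taking $b$ close to $b_*$ in the first case proves Theorem 1. ∎

## 6. PROOF OF THEOREM 2

We use a signal with strong and weak entries, and stop the protocol as it begins to shortlist the weak ones. At that time, much of the information about $x$ must still be private to individual nodes. This forces the public entropy of $x$ to be large. We then describe $x$ by a code that is shorter than this entropy.

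### 6.1. The signal and a reduction to bits

Choose $b\in(b_*,1)$ with $\kappa-(1-\kappa)b>E-\eta$, and then $\beta\in(b_*,b)$. Define
$$g(\nu)=1-q-\theta\log\Big(1+\frac{1-\beta}{\nu}\Big).$$
Since $1-\theta>\theta\log(1/\beta)$, we can fix $q>\theta$ close to $\theta$, and then $p_0\in(0,1/2)$ and $c>0$, so that
$$q(1-p_0)>\theta,\qquad g(\beta(1-p_0))>0,\qquad qbp+\theta\log(1-\beta p)\ge cp\quad(0\le p\le p_0).\tag{2}$$

Discarding fewer than $k$ columns, assume that $\ell$ is an integer. As in sparse superposition codes [18], divide the coordinates into $k$ sections of size $\ell$. Each section has one *active* position, chosen uniformly and independently. In $k_w=\lfloor qk\rfloor$ *weak* sections the active entry is $a=\sqrt{\beta/k_w}$. The other, *strong*, sections have equal active entries of total energy $1-\beta$. Write $x=x^w+x^s$. We show that the success probability averaged over this prior tends to zero.

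Let $J\to\infty$ slowly enough that $J=o(L)$ and $\max_jM_j=o(M/J)$. Merge the nodes into $J$ nodes with $M_j\asymp M/J\gg k$. We may assume $\Delta=1/J$, because nodes can add the missing noise themselves.

The density of a received vector is at most $\Lambda=(e(1+\sigma_t^{-2}))^{N/2}$ times that of $\mathcal N(0,(1+\sigma_t^2)I)$. The sender can therefore simulate the link by rejection sampling from a public sequence, as in [19]. It announces an index that is at most $\lceil N\Lambda\rceil$, except with probability $e^{-N}$. After fixing all independent randomness, we have a deterministic protocol that writes $B=O(N^{1+E-\eta}\log N)$ bits on a public board. With $N_1=k\ell^{1-b}$, for large $N$,
$$B+N\log N\le MN_1/L^{12}.\tag{3}$$

Let $G$ consist of $y$ and all strong columns of $A$. Let $D_j$ consist of the weak columns of $A_j$. Given $(x,G)$, the $D_j$ are independent. Also, $x^w$ is independent of $G$.

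### 6.2. Stopping the protocol

A *list* is a set $\mathcal C$ of weak positions. Let $p(\mathcal C)$ be the fraction of the active weak positions that it contains. The list *catches* $x$ if $|\mathcal C|\le N_1$ and $p(\mathcal C)\ge p_0$. If $\|\hat x-x\|^2\le\beta/8$, the weak positions with $\hat x_i\ge a/2$ form a catching list. Let the output node write this list on the board, which preserves (3).

Put $\delta=J^{-1/2}$. For each value of $G$ and each prefix of the transcript, build a family of lists greedily. Add a list whenever it catches previously uncaught posterior mass at least $e^{-\delta kL}$. The family has at most $e^{\delta kL}$ members. For the empty prefix it is empty, since a fixed list catches $x$ with probability $e^{-\Omega(kL)}$ by Chernoff's bound.

A referee who knows $(x,G)$ halts the protocol as soon as the current family catches $x$. The probability of success without halting is at most $e^{-\delta kL}$. Suppose, for a contradiction, that halting has probability at least $\pi>0$ along a subsequence. Let $F$ be the transcript at halting.

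**From now on, all probabilities and information quantities are conditional on halting**, unless stated otherwise. The conditioning multiplies probabilities by at most $1/\pi$, so Lemma 1 remains valid. A random error written as $o(M)$ has expected absolute value $o(M)$.

**Lemma 2**

*(a) Given $(x,G,F)$, the $D_j$ are independent. Moreover, $I(x;D_j\mid G,F)=O(M_j\log J)$.*

*(b) A random list with $I(x;\mathcal C\mid G,F)\le J^{-3/4}kL$ catches $x$ with probability $O(J^{-1/4})$.*

*(c) Some random list $\mathcal C^*$ always catches $x$ and has $H(\mathcal C^*\mid G,F)=o(M)$.*

*Proof.* For fixed $(x,G)$, a value of $F$ imposes a separate condition on each $D_j$. This rectangle property gives the independence.

Under the unconditioned law, $I(x;D_j\mid G)\le\frac{M_j}2\log(1+\beta/\Delta)$. Each bit and each decision of the referee is either determined by $D_j$, $G$ and the past, or is independent of $D_j$ given $x$, $G$ and the past. Conditioning on a variable of either kind cannot increase the mutual information between $x$ and $D_j$. Restricting to halting costs a factor at most $1/\pi$. This proves (a).

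One bit before halting, $x$ was uncaught. Summing over the halting time and the last bit shows that a list independent of $x$ given $(G,F)$ catches $x$ with probability at most $2Be^{-\delta kL}/\pi$. By data processing for relative entropy, a general list catches $x$ with probability at most
$$\frac{I(x;\mathcal C\mid G,F)+\log2}{\delta kL-\log(2B/\pi)}.$$
This proves (b). For (c), take the first catching member of the final family. ∎

### 6.3. Auxiliary messages

**A list that no node can improve.** Consider a number $m\ge0$ and a list of size at most $m$ drawn from a kernel given $(x,G,F)$. Choose them so that
$$\mathbb E\,p(\mathcal C)-J^{3/4}\,\frac{I(x;\mathcal C\mid G,F)}{kL}-\frac m{N_1}\tag{4}$$
is nonnegative and within $1/J$ of its supremum. Then $m\le N_1$ and Lemma 2(b) applies. Replace $\mathcal C$ by the empty list whenever it catches $x$. This adds at most $\log2$ to the information and leaves (4) within $O(J^{-1/4})$ of its supremum.

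Now $p=p(\mathcal C)<p_0$ always, and $I(x;\mathcal C\mid G,F)=o(M)$. Lemma 2(a) remains true with $\mathcal C$ added to the conditioning. Define the unlisted weak signal and its response by
$$u=x^w-x_{\mathcal C},\qquad \mathcal U=\operatorname{supp}u,\qquad \nu=\|u\|^2=\beta(1-p),$$
$$w=y-A(x-u)=Au+\sqrt\Delta z .$$

**A hint that removes correlations.** The next step is a variational form of correlation rounding [20, 21]. Let $\xi_j=(w_j,\sqrt{M_j}\,x)$. Choose a finite-valued $S_j$, drawn from a kernel given $(x,G,F,\mathcal C,D_j)$, that comes within $1$ of minimizing
$$L\,H(S_j)+\mathbb E\big\|\xi_j-\mathbb E[\xi_j\mid G,F,\mathcal C,D_j,S_j]\big\|^2 .$$
Use independent randomness for different nodes. Comparison with a constant hint gives $H(S_j)=O(M_j/L)$.

Call $(G,F,\mathcal C,D_j,S_j)$ the *view* of node $j$, and write $\langle\cdot\rangle_j$ for expectation given it. For any finite-valued random variable $\zeta$, comparison with the hint $(S_j,\zeta)$ gives
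$$\mathbb E\big\|\mathbb E[\xi_j\mid\text{view},\zeta]-\langle\xi_j\rangle_j\big\|^2\le L\,H(\zeta)+1.\tag{5}$$

Let $\mathcal C_j$ contain the weak positions whose probability of being active, given the view, exceeds $\epsilon=kJ/N_1$. Then $|\mathcal C_j|\le N_1/J$, and $I(x;\mathcal C_j\mid G,F,\mathcal C)=O(M_j\log J)$. The joint law of $\mathcal C\cup\mathcal C_j$ with $(x,G,F)$ defines a competitor in (4). Hence
$$\mathbb E\,p(\mathcal C_j\setminus\mathcal C)=O(J^{-1/5}).\tag{6}$$

**A final message.** Let $\hat w_j$ be $\langle w_j\rangle_j$ rounded to multiples of $1/N$. The message $h_j$ consists of $S_j$, $\mathcal C_j$, $\hat w_j$, the vector $A_j^\top\hat w_j$ rounded to integers, and the columns of $A_j$ in $\mathcal C$. It is a function of the view. Its discrete part has entropy $O(N\log N)$. Put
$$V_j=(G,F,\mathcal C,h_j),\qquad W=(G,F,\mathcal C,h_1,\dots,h_J).$$

Apply (5) with $\zeta$ the sign of $\langle w_j\rangle_j\cdot(w_j-\langle w_j\rangle_j)$. By Cauchy–Schwarz, this inner product has expected absolute value $O(\sqrt{M_jL})$. Stacking the $\hat w_j$ gives
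$$\hat w\cdot(w-\hat w)=o(M).\tag{7}$$

Let $d$ be the sum of the rounded vectors $A_j^\top\hat w_j$, so that $|d_i-\hat w\cdot A^{(i)}|\le J$. With $\lambda=a/\nu$, define
$$\omega_i=\min\big\{\ell,\ \exp(\lambda d_i-\lambda^2\|\hat w\|^2/2)\big\},\qquad \Gamma=\sum_{i\in\mathcal U}\log\omega_i .$$
The quantity $\Gamma$ measures how well the public weights $\omega_i$ point to the unlisted active positions. It will cancel between the lower and upper bounds on $H(x\mid W)$.

### 6.4. A lower bound on the entropy

**Lemma 3**
$$H(x\mid W)\ge kL-\frac M2\log\frac1\Delta+\sum_jI(x;D_j\mid V_j)-o(M).$$

*Proof.* Let $P$ be the present joint law, and define a reference law $Q$ as follows. Draw $x$ from its prior, a Gaussian $A$, and $y\sim\mathcal N(0,I)$ independently. Run the protocol on $(A,y)$ and stop at an independent uniform time in $\{1,\dots,B\}$. Draw $\mathcal C$ from $P(\mathcal C\mid G,F)$, and draw each $S_j$ independently from its marginal. Form the $h_j$ by the same functions as under $P$. Then $\mathrm{KL}(P\|Q)$ is at most
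$$\frac M2\log\frac1\Delta+\frac12\mathbb E(\|y\|^2-\|z\|^2)+\log\frac B\pi+I(x;\mathcal C\mid G,F)+\sum_jH(S_j),$$
which equals $\frac M2\log\frac1\Delta+o(M)$.

Apply the chain rule in the order $W$, $x$, $(D_j)_j$. The first term is nonnegative. The second is $kL-H(x\mid W)$, since $x$ is uniform given $W$ under $Q$. Under both laws, the pairs $(D_j,h_j)$ are independent given $(x,G,F,\mathcal C)$. The third term is therefore
$$\sum_j\mathbb E\,\mathrm{KL}\big(P(D_j\mid x,V_j)\,\|\,Q(D_j\mid V_j)\big)\ge\sum_jI(x;D_j\mid V_j).\qquad∎$$

The next lemma is where the limit on communication enters. It tests a node's matrix against many posterior samples at once, so that the $B$ transmitted bits are negligible per sample. Many nearly orthogonal samples play a similar role in Subag's work on spin glasses [22].

**Lemma 4**
$$\sum_jI(x;D_j\mid V_j)\ge\frac M2\,\mathbb E\log\frac\nu\Delta-\mathbb E\Gamma-o(M).$$

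*Proof.* Let $\mathcal R=\{i\in\mathcal U:\omega_i<\ell\}$ and $\psi^0=\lambda\mathbf 1_{\mathcal R}$. Fix $j$. Obtain $\psi$ and $\tilde u$ from $\psi^0$ and $u$ by setting the entries in $\mathcal C_j$ to zero. Put $v=w_j-\hat w_j$. The vectors $v,\psi,u,\tilde u$ are functions of $V_j$ and $Z=(x,\mathcal R)$.

*Step 1: small correlations.* For a weak section, let $\zeta$ record its active position and whether that position lies in $\mathcal R$. Then $H(\zeta)\le L+1$. For a position $i\notin\mathcal C\cup\mathcal C_j$ in this section, the $i$-th column of $\langle(\xi_j-\langle\xi_j\rangle_j)\psi^\top\rangle_j$ is
$$\lambda\,\mathbb P(i\in\mathcal R\mid\text{view})\,\big(\mathbb E[\xi_j\mid\text{view},\,i\in\mathcal R]-\langle\xi_j\rangle_j\big).$$
The probability here is at most $\epsilon$. By (5), the expected squared norms of the columns of one section sum to $O(\lambda^2\epsilon L^2)$. Now sum over the sections, using $\lambda^2=O(1/k)$. The same argument applies to $\tilde u$. Rounding $\hat w_j$ contributes $O(\epsilon)$, since $\|\langle\psi\rangle_j\|^2=O(\epsilon)$. Thus
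$$\mathbb E\|\langle v\psi^\top\rangle_j\|_F^2+M_j\,\mathbb E\|\operatorname{Cov}(\tilde u\mid\text{view})\|_F^2=O(\epsilon L^2).\tag{8}$$

*Step 2: the test.* Let $R=\lfloor N_1/L^{10}\rfloor$, and draw $Z^1,\dots,Z^R$ independently from the law of $Z$ given the view. Let $D$ consist of the columns of $D_j$ outside $\mathcal C$, so that $(V_j,D)$ is equivalent to the view.

The mean relative entropy of $D$ given $V_j$ from the standard Gaussian law is $O(B+N\log N)$. Indeed, that of $D_j$ given $(x,G)$ is $O(M\log J)$ by the proof of Lemma 3. Conditioning on $F$ adds $O(B)$, conditioning next on $\mathcal C$ adds nothing, and the discrete part of $h_j$ adds $O(N\log N)$. We may then drop $x$ by convexity, and condition on the listed columns by the chain rule.

Compare the law of $(V_j,D,Z^1,\dots,Z^R)$ with the law in which $D$ is replaced by independent standard Gaussians. The samples are independent given the view, and $H(\mathcal R\mid x)\le k\log2$. By (3), the relative entropy of the two laws is at most
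$$O(B+N\log N)+R\,I(Z;D\mid V_j)\le R\big(I(x;D_j\mid V_j)+o(M_j)\big).\tag{9}$$

Let $X$ have columns $u^1,\dots,u^R$, and let $K=\sum_tv^t(\psi^t)^\top$. Define
$$\Theta=-\sum_{t=1}^R\frac{\|y_j-A_jx^t\|^2}{2\Delta}+\operatorname{tr}(K^\top A_j)-\frac{\|K\|_F^2}2+\frac{M_j}2\log\det\Big(I+\frac{X^\top X}\Delta\Big).$$
Under the comparison law, $\mathbb Ee^\Theta\le1$. To see this, fix $V_j$ and the samples. The two middle terms shift the Gaussian matrix $D$ by $K$. Whatever the shift, the Gaussian integral of the exponential of the first term is at most $\det(I+X^\top X/\Delta)^{-M_j/2}$. By the Donsker–Varadhan inequality, $\mathbb E\Theta$ under the true law is at most (9).

*Step 3: the determinant.* Replacing $u^t$ by $\tilde u^t$ decreases the determinant. Subtracting $\langle\tilde u\rangle_j$ from every column is a rank-one change. By interlacing, it changes the logarithm by $O(\log N)$. Call the centered columns $\bar u^t$. Taylor's formula about the diagonal, with all intermediate matrices at least $\Delta I$, bounds their log determinant below by
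$$\sum_t\log\Big(1+\frac{\|\bar u^t\|^2}\Delta\Big)-\frac1{2\Delta^2}\sum_{t\ne t'}(\bar u^t\cdot\bar u^{t'})^2 .$$
We have $\|\bar u^t\|^2\ge\|\tilde u^t\|^2-2\epsilon$ and $\epsilon=o(\Delta)$. Concavity on $[0,\nu]$ and (6) give
$$\mathbb E\log(1+\|\tilde u\|^2/\Delta)\ge\mathbb E\log(\nu/\Delta)-O(J^{-1/5}\log J).$$

The off-diagonal terms here, and those in $\|K\|_F^2$, are controlled by (8). They contribute $O(R\epsilon L^2/\Delta^2)=o(M_j)$ to $\mathbb E\Theta/R$. By (6) and Lemma 1, replacing $\psi$ by $\psi^0$ in the remaining terms costs $o(M_j)$. All these estimates are uniform in $j$. Dividing by $R$ and summing gives
$$\sum_jI(x;D_j\mid V_j)\ge\frac M2\Big(\mathbb E\log\frac\nu\Delta-1\Big)+\mathbb E\Psi-o(M),\tag{10}$$
where $\Psi=(w-\hat w)\cdot A\psi^0-\frac12\|w-\hat w\|^2\|\psi^0\|^2$.

*Step 4: public and private correlations.* By the definition of the weights,
$$\Gamma=\hat w\cdot A\psi^0-\tfrac12\|\hat w\|^2\|\psi^0\|^2+L|\mathcal U\setminus\mathcal R|+o(M).$$
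Using (7), Lemma 1(a) and $\nu=a^2|\mathcal U|$,
$$\begin{aligned}\Psi+\Gamma&=w\cdot A\psi^0-\tfrac12\|w\|^2\|\psi^0\|^2+L|\mathcal U\setminus\mathcal R|+o(M)\\&=\frac M{2|\mathcal U|}\,|\mathcal R|+L|\mathcal U\setminus\mathcal R|+o(M).\end{aligned}$$
The first condition in (2) gives $M/(2|\mathcal U|)\le L$ for large $N$. Hence $\mathbb E(\Psi+\Gamma)\ge M/2-o(M)$, and (10) proves the lemma. ∎

Lemmas 3 and 4 together give
$$H(x\mid W)\ge kL+\frac M2\,\mathbb E\log\nu-\mathbb E\Gamma-o(M).\tag{11}$$

### 6.5. Two codes for the signal

To describe $x^w$ given $W$, first describe its active positions in $\mathcal C$. This costs at most $pk_w(1-b)L+O(k)$ nats and determines $\nu$, hence the weights $\omega_i$. In each remaining weak section, use probabilities proportional to these weights.

By Lemma 1(b), $\sum_i\omega_i\le2NL^3$ with high probability, and this sum never exceeds $N\ell$. By concavity, the logarithms of the normalizing constants sum to at most $|\mathcal U|L+o(M)$. Therefore
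$$H(x^w\mid W)\le qkL(1-b\,\mathbb Ep)-\mathbb E\Gamma+o(M).\tag{12}$$

**Lemma 5** *Consider at most $2^k$ pairs $(w',\nu')$ with $\beta(1-p_0)\le\nu'\le\beta$. Suppose that each is determined by $x$, the active columns, $z$ and independent auxiliary randomness. Suppose also that*
$$\|w'+Ax_T\|^2=M(\nu'+\|x_T\|^2)+o(M)$$
*uniformly over the pairs and over $T\subseteq\operatorname{supp}x^s$. Then, for a pair selected in any way,*
$$H(x^s\mid G,\ Ax^s+w',\ \nu')\le kL\,\mathbb Eg(\nu')+o(M).$$

*Proof.* Give each strong candidate $x'$ the weight
$$\exp\big(-\|Ax^s+w'-Ax'\|^2/(2\nu')\big).$$
Under the unconditioned law, fix a pair and condition on the variables that determine it. The inactive columns remain independent Gaussians. A candidate that differs from $x^s$ in a fraction $s$ of the sections thus has expected weight
$$\big(1+s(1-\beta)/\nu'\big)^{-M/2}e^{-M/2+o(M)}.$$
There are at most $2^k\ell^{s(k-k_w)}$ such candidates. The function $s(1-q)-\theta\log(1+s(1-\beta)/\nu')$ is convex, with endpoint values $0$ and $g(\nu')>0$.

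By Markov's inequality and a union bound over the pairs, the logarithm of the total weight is at most $kLg(\nu')-M/2+o(M)$ with high probability. It is always at most $kL$. The true signal has weight $e^{-M/2+o(M)}$. Coding with the normalized weights proves the claim. ∎

The vector $Ax^s+w=y-Ax_{\mathcal C}$ is known from $(W,x^w)$. There are at most $2^k$ choices of $\mathcal U$ given $x$, so Lemma 5 gives
$$H(x^s\mid W,x^w)\le kL\,\mathbb Eg(\nu)+o(M).\tag{13}$$

### 6.6. The contradiction

Add (12) and (13), and compare with (11). The term $\mathbb E\Gamma$ cancels. Since $1-\beta+\nu=1-\beta p$, we obtain
$$\mathbb E\,[\,qbp+\theta\log(1-\beta p)\,]\le o(1).$$
By (2), $\mathbb Ep\to0$. The same comparison now shows that both codes are asymptotically optimal:
$$H(x^w\mid W)=qkL-\mathbb E\Gamma+o(M),\qquad H(x^s\mid W)\ge kLg(\beta)-o(M).\tag{14}$$

The second statement determines $\hat w$. Let $w^\circ=y-Ax^s$, so that $\mathbb E\|w^\circ-w\|^2=o(M)$. Choose $s>0$ with $\beta/(1+s\beta)=\beta(1-p_0)$. Put $Y=w^\circ+z'/\sqrt s$, where $z'$ is a fresh standard Gaussian vector. Then
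$$y-\frac{s\beta}{1+s\beta}\,Y=Ax^s+w',$$
where $w'$ meets the hypotheses of Lemma 5 with $\nu'=\beta/(1+s\beta)$. Hence
$$H(x^s\mid W,Y)\le kLg(\beta)-\frac M2\log\big(1+s\beta(1-\beta)\big)+o(M).$$
On the other hand, $\hat w$ is a function of $W$, so the Gaussian capacity bound gives
$$I(x^s;Y\mid W)\le\frac M2\log\big(1+s\,\mathbb E\|w^\circ-\hat w\|^2/M\big).$$
With (14), these imply $\mathbb E\|w-\hat w\|^2\ge\beta(1-\beta)M-o(M)$.

Lemma 1(a) gives $\mathbb E\|w-\beta y\|^2=\beta(1-\beta)M+o(M)$. Each $\hat w_j$ is, up to rounding, the conditional mean of $w_j$ given a view that contains $y$. By Pythagoras,
$$\mathbb E\|\hat w-\beta y\|^2=o(M).$$
Lemma 1(a) now shows that $A^\top\hat w$, restricted to the active positions, is within $o(M)$ of $\beta Mx$ in Euclidean norm. Also $\|\hat w\|^2=\beta^2M+o(M)$, and $\nu\to\beta$ in probability. Substitute these into the weights and use Cauchy–Schwarz. Since $a^2M/2=(\theta\beta/q+o(1))L$,
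$$\mathbb E\sum_{i\in\mathcal U}\Big|\log\omega_i-\frac{\theta\beta}qL\Big|=o(M).\tag{15}$$

Finally, modify the code for $x^w$. First describe the list $\mathcal C^*$ of Lemma 2(c), at cost $o(M)$. Describe the active positions in $\mathcal C\cup\mathcal C^*$ at cost $(1-b)L$ each, plus $O(k)$ in total. Use the weights in the other sections as before.

At least $(p_0-p)k_w$ active positions lie in $\mathcal C^*\setminus\mathcal C$. By (15), each of them saves $(b-\theta\beta/q)L$ nats, up to a total error $o(M)$. Thus
$$H(x^w\mid W)\le qkL-\mathbb E\Gamma-p_0(qb-\theta\beta)kL+o(M).$$
Since $qb>\theta\beta$, this contradicts (14).

The probability of halting therefore tends to zero, and so does the average probability that $\|\hat x-x\|^2\le\beta/8$. As $\beta>b_*$, Theorem 2 follows. ∎

## 7. CONCLUSION

We have determined the communication exponent of stable sparse recovery from private Gaussian measurements in a noisy gossip network, for every polynomial sparsity and every $\theta\ne1$. Below the Lasso threshold, it is attained by shortlisting columns and searching the shortlist exhaustively. That search takes exponential time, so the result concerns communication only.

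The lower bound uses positive measurement noise and requires each node to hold a vanishing share of the measurements. Exactly noiseless measurements, a fixed small number of nodes, and the critical case $\theta=1$ remain open.
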